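\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ntraj}{n_{\mathrm{traj}}}
\newcommand{\ncert}{n_{\mathrm{cert}}}
\newcommand{\ndet}{n_{\mathrm{det}}}
\newcommand{\nord}{n_{\mathrm{ord}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{The price of residual-based certification in model reduction for time-varying optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how small a reduced model can be, in the worst case, for linear-quadratic control problems with time-varying dynamics and a terminal output. For time-discrete systems that switch between $Q\ge2$ matrices of norm at most $\rho<1$, put $\gamma=\log Q/\log(1/\rho)$. Up to factors $\eps^{o(1)}$, accuracy $\eps$ requires dimension $\eps^{-\gamma}$ for the trajectories and $\eps^{-\gamma/2}$ for a control certified by residuals. The smallest reduced model has order $\eps^{-\gamma_*}$ with $\gamma_*=\max\{\gamma/4,\,2\gamma/(\gamma+4)\}<\gamma/2$. A randomized algorithm builds such a model from about $\eps^{-\gamma_*}$ full-order operations, whereas every deterministic algorithm needs $\eps^{-\gamma/2}$. With high probability, the model is accurate for all switching sequences at once. We also treat symmetric semi-discrete parabolic systems with $Q$ separable terms, measurable coefficients of fixed contrast $\kappa$, and bounded condition number. With $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the three exponents are asymptotic to $\gamma$, $\gamma/2$ and $\gamma/4$ as $Q\to\infty$. In this regime, residual-based certification squares the necessary order.
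\end{abstract}

\section{Introduction}
Reduced models for parametrized optimal control problems are usually obtained by compressing primal and adjoint trajectories and projecting the dynamics onto the resulting spaces. Their error is then bounded by residuals. Kleikamp and Renelt~\cite{KR} carry this out for time-varying, parameter-separable systems, combining the reduction of final time adjoint states~\cite{LZ} with the system reduction of~\cite{HO}. They observe that a low-dimensional output makes the first reduction exact in a very small space, so that the cost lies in the spaces for the trajectories. They suggest that other constructions may suit low-dimensional outputs better. In this paper we determine how much can be gained, and whether the gain is compatible with certification by residuals.

The usual benchmark for reduced spaces is the Kolmogorov width, see~\cite{CD,LiZ} for parametrized equations, \cite{UG} for time-invariant control systems and~\cite{KLM} for final time adjoint states. For outputs, it is classical that a primal and an adjoint space together square the error~\cite{GP}. For switched systems, this corresponds to two-sided moment matching~\cite{BPWL}. Recent certified methods for time-varying control include~\cite{AKV} and the balancing approach of~\cite{KMUV}. Randomization has been used to sketch reduced systems and residuals~\cite{BN} and to estimate errors by dual problems with random data~\cite{SZP}. To our knowledge, these works do not decide whether the order can be lowered beyond the primal-adjoint gain.

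We show that it can, and we find the limit. The idea is visible for the $Q^d$ numbers $c^\top F_{q_d}\cdots F_{q_1}b$. A trajectory space contains $Q^d$ products. A primal and an adjoint space meet in the middle and contain $Q^{d/2}$ products each. We instead insert a few Gaussian vectors in the middle. They act as artificial outputs for the first half of the product and as artificial inputs for the second. Each half can then be split once more, which leaves $Q^{d/4}$ products per vector. This leads to three results.
\begin{itemize}
\item Theorem~\ref{thm:discrete} gives the exact worst-case exponents for time-discrete switched contractions. Randomization strictly improves on certified and on deterministic reduction for every $Q\ge2$ and every $0<\rho<1$.
\item Theorem~\ref{thm:random} constructs a stable, parameter-separable randomized model for symmetric semi-discrete parabolic systems with zero initial state. Its exponent depends on the condition number only through a double logarithm.
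\item Theorem~\ref{thm:parabolic} shows that this exponent is asymptotically optimal as $Q\to\infty$, and that residual-based certification doubles it.
\end{itemize}
The lower bounds are worst-case statements over classes of matrices, not statements about a particular PDE.

Several ingredients are known. We use the Johnson--Lindenstrauss lemma~\cite{JL} and factorizations of multilinear forms~\cite{Nisan,Os}. A related square-root saving for polynomials occurs in~\cite{Bor}. The parabolic expansion uses a change of variables in the spirit of Eyre and Milton~\cite{EM}, together with ADI shifts~\cite{Wa}. The lower bounds use an adversary argument as in~\cite{Nem} and Warren's theorem~\cite{Warren}.

Section~\ref{sec:setting} introduces the problems and the measures of complexity, and Section~\ref{sec:tools} provides the common tools. Time-discrete systems are treated in Section~\ref{sec:discrete}. The parabolic reduced model is derived in Section~\ref{sec:model} and its optimality is proved in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses what remains open.

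\section{Time-varying control problems and the size of reduced models}\label{sec:setting}
Throughout, $Q\ge2$. The state dimension is finite but arbitrary, and none of our bounds depends on it.

\subsection{Two classes of linear time-varying control systems}
The time-discrete systems are
\begin{equation}\label{eq:discrete}
x_{t+1}=F_{q_t}x_t+bu_t,\qquad x_0=0,\qquad y=c^\top x_T,
\end{equation}
where $\|F_q\|\le\rho$ for $q=1,\dots,Q$, $0<\rho<1$, and $|b|,|c|\le1$ in the Euclidean norm. The horizon $T$ is arbitrary. The parameter is the sequence $\theta=(q_t)$.

The parabolic systems are
\begin{equation}\label{eq:parabolic}
E\dot x+\sum_{q=1}^Q\theta_q(t)A_qx=Bu,\qquad x(0)=0,\qquad y=Cx(T),
\end{equation}
with $m$ inputs, $p$ outputs and symmetric matrices $E\succ0$ and $A_q\succeq0$. The parameter is any measurable function $\theta\colon[0,T]\to[\kappa^{-1/2},\kappa^{1/2}]^Q$, where $\kappa>1$. With $A=\sum_qA_q$, we assume
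\begin{equation}\label{eq:normal}
\lambda E\preceq A\preceq\Lambda\lambda E,\qquad B_i^\top A^{-1}B_i\le1,\qquad C_jE^{-1}C_j^\top\le1
\end{equation}
for some $\lambda>0$, all columns $B_i$ of $B$ and all rows $C_j$ of $C$. Up to scaling, the cookie baking problem of~\cite{KR} has this form with $Q=3$ and $\kappa=10^3$. For~\eqref{eq:parabolic} we set
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad L=\lfloor\log_2\Lambda\rfloor+1,\qquad \langle v,w\rangle=v^\top Aw,\qquad |v|_E^2=v^\top Ev,
\]
and $\|\cdot\|$ is the norm of $\langle\cdot,\cdot\rangle$.

In both cases we call $\theta$ a \emph{schedule}, we call the matrices $F_q$ or $A_q$ the \emph{terms}, and we put
\[
\gamma=\frac{\log Q}{\log(1/\rho)}.
\]

\subsection{Linear-quadratic problems with a terminal output}
Write $y=G_\theta u$, with $u$ in $\ell^2$ or $L^2$. The optimal control $u_\theta^*$ minimizes
\[
\mathcal J(u)=\tfrac12|G_\theta u-y^T|^2+\tfrac12\|u\|^2
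\]
over a closed convex set $U_{\mathrm{ad}}$ that contains $0$. For~\eqref{eq:parabolic}, the final time adjoint is $\varphi_\theta^*(T)=E^{-1}C^\top(G_\theta u^*_\theta-y^T)$. A reduced model replaces $G_\theta$ by an operator $\hat G_\theta$ in these formulas, which defines $\hat{\mathcal J}$, $\hat u_\theta$ and $\hat\varphi_\theta$.

\begin{lemma}[Perturbation of the optimal control]\label{lem:perturb}
If $\|G_\theta-\hat G_\theta\|\le\delta$ and $\|\hat G_\theta\|\le\Gamma$, then
\[
\|u^*_\theta-\hat u_\theta\|\le(1+\Gamma)\delta|y^T|,\qquad |G_\theta u^*_\theta-\hat G_\theta\hat u_\theta|\le(1+\Gamma+\Gamma^2)\delta|y^T|.
\]
\end{lemma}
\begin{proof}
We omit $\theta$. Comparison with $u=0$ bounds $\|u^*\|$ and $|Gu^*-y^T|$ by $|y^T|$. The two variational inequalities and the strong convexity of $\hat{\mathcal J}$ give
\[
\|u^*-\hat u\|\le\|\nabla\mathcal J(u^*)-\nabla\hat{\mathcal J}(u^*)\|=\|(G-\hat G)^*(Gu^*-y^T)+\hat G^*(G-\hat G)u^*\|.
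\]
This yields the first bound. The second follows by the triangle inequality.
\end{proof}

The class $\mathcal D(Q,\rho)$ consists of the problems for~\eqref{eq:discrete} with $y^T=1$ and no constraints. The class $\mathcal P(Q,\kappa,\Lambda)$ consists of the problems for~\eqref{eq:parabolic}--\eqref{eq:normal} with $m=p=T=y^T=1$ and no constraints. In both classes, $G_\theta$ is the inner product with an impulse response $h_\theta$, and
\begin{equation}\label{eq:control}
u_\theta^*=\frac{h_\theta}{1+\|h_\theta\|^2}.
\end{equation}

\subsection{Four measures of complexity}
The \emph{fixed data} of a problem are $(b,c,T)$ or $(E,A,B,C,\lambda)$. Each of the following quantities is the least integer $n$ that has the stated property for every problem in the class.

\paragraph{Trajectories, $\ntraj(\eps)$:} There is a space $Y$ of dimension at most $n$ such that, for all $\theta$ and $u$, the state is within $\eps\|u\|$ of a $Y$-valued function in the $\ell^2$ or $L^2$ norm.

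\paragraph{Certification, $\ncert(\eps)$:} There is a space $Y$ of dimension at most $n$ that \emph{certifies accuracy $\eps$}. This means the following. Take any second problem in the class with the same fixed data, whose terms and their transposes agree on $Y$ with those of the given problem. Then the two optimal controls differ by at most $\eps$ for every schedule.

This condition is necessary for residual-based certification. Suppose that the reduced primal and adjoint trajectories lie in $Y$. The projected systems and all residuals then involve the terms only through their action on $Y$. Hence the reduced control and the error estimator coincide for the two problems. If the estimator bounds the control error on the whole class and never exceeds $\eps/2$, then $Y$ certifies accuracy $\eps$.

\paragraph{Deterministic offline cost, $\ndet(\eps)$:} A deterministic adaptive algorithm, which knows the fixed data, returns after $n$ full-order operations some map $\theta\mapsto\hat u_\theta$ with $\sup_\theta\|u_\theta^*-\hat u_\theta\|\le\eps$.

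For~\eqref{eq:discrete}, a \emph{full-order operation} is a product of $F_q$ or $F_q^\top$ with a vector. For~\eqref{eq:parabolic}, it is a product or a linear solve with a nonnegative combination of $E,A_1,\dots,A_Q$. In a solve, the coefficient of $E$ or those of all $A_q$ must be positive. Inner products and linear combinations of vectors are not counted. Randomized algorithms are also charged one operation for each Gaussian vector.

Let $Y$ be spanned by the arguments of the products and the results of the solves in one run of a deterministic algorithm. A second problem that agrees with the first on $Y$ produces the same run. Therefore
\begin{equation}\label{eq:certdet}
\ncert(2\eps)\le\ndet(\eps).
\end{equation}

\paragraph{Order, $\nord(\eps)$:} There is a linear system of order at most $n$, with zero initial state and a fixed output vector, whose optimal control is within $\eps$ of $u_\theta^*$ for all $\theta$. Its state and input matrices may be arbitrary bounded Borel functions of time and of the current value of the schedule. It need not be a projection.

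\section{Randomized reduction of operator products}\label{sec:tools}

\subsection{Sketching in the middle of a product}
Let $b,c$ be vectors of norm at most one in a Euclidean space, and let $F_l(s)=\sum_qs_qF_{l,q}$ for $s\in\R^Q$ and $l=1,\dots,j$. Assume that $\|F_l(s)\|\le1$ for all $s$ in a finite set $\Sigma\subset\R^Q$. We consider the multilinear form
\[
\cT(s^1,\dots,s^j)=\langle c,F_j(s^j)\cdots F_1(s^1)b\rangle.
\]
A \emph{factorization of width $n$} of a multilinear form is an expression $M_j(s^j)\cdots M_1(s^1)$, where the matrices $M_l(s)$ are linear in $s$ and have at most $n$ rows and columns. For $j=0$ it is a scalar.

\begin{lemma}[Exact and sketched factorizations]\label{lem:sketch}
\emph{(a)} A factorization of $\cT$ of width at most $Q^{(j+1)/2}$ can be computed from $4Q^{(j+1)/2}$ applications of the $F_{l,q}$ and their adjoints.

\emph{(b)} For $\delta,\eta\in(0,1)$, put
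\[
r=\big\lceil8\delta^{-2}\log(4|\Sigma|^j/\eta)\big\rceil,\qquad n=r+\sqrt r\,Q^{j/4+2}.
\]
From $r$ Gaussian vectors and $8n$ applications one can compute a form $\tilde\cT$ with a factorization of width at most $n$. With probability at least $1-\eta$, it satisfies $|\cT-\tilde\cT|\le\delta$ on $(\operatorname{conv}\Sigma)^j$.
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_r$ be any vectors, let $0\le a\le e\le j$, and consider the map
\begin{equation}\label{eq:half}
(s^1,\dots,s^e)\mapsto\big(\langle\xi_i,F_e(s^e)\cdots F_1(s^1)b\rangle\big)_{i=1}^r .
\end{equation}
Its coefficients are the inner products of the $Q^a$ vectors $F_{a,q_a}\cdots F_{1,q_1}b$ with the $rQ^{e-a}$ vectors $F_{a+1,q_{a+1}}^*\cdots F_{e,q_e}^*\xi_i$. These vectors require at most $2Q^a+2rQ^{e-a}$ applications. To evaluate~\eqref{eq:half}, form $s^1\otimes\dots\otimes s^a$ one factor at a time, multiply by the matrix of inner products, and contract successively with $s^{a+1},\dots,s^e$. This is a product of matrices of size at most $\max\{Q^a,rQ^{e-a}\}$. A constant matrix can be absorbed in a neighboring factor. Part~(a) is the case $r=1$, $\xi_1=c$, $e=j$ and $a=\lfloor j/2\rfloor$.

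For~(b), let the $\xi_i$ be independent standard Gaussian vectors and let $e=\lfloor j/2\rfloor$. Then $\cT=\langle v,w\rangle$ with
\[
w=F_e(s^e)\cdots F_1(s^1)b,\qquad v=F_{e+1}(s^{e+1})^*\cdots F_j(s^j)^*c.
\]
Define
\[
\tilde\cT=\frac1r\sum_{i=1}^r\langle\xi_i,v\rangle\langle\xi_i,w\rangle.
\]
At a point of $\Sigma^j$ we have $\|v\|,\|w\|\le1$. Apply the standard bound $\mathbb P(|\chi_r^2/r-1|>\delta)\le2\exp(-r\delta^2/8)$ to $v+w$ and $v-w$. By polarization, $|\cT-\tilde\cT|\le\delta$ at this point, except with probability $4\exp(-r\delta^2/8)$. A union bound covers $\Sigma^j$, and multilinearity extends the estimate to $(\operatorname{conv}\Sigma)^j$.

Now factorize~\eqref{eq:half} using the largest $a\le e$ with $Q^{2a}\le rQ^e$. Then $Q^a\le\sqrt{rQ^e}$. Moreover, either $a=e$ and $rQ^{e-a}=r$, or $rQ^{e-a}\le Q\sqrt{rQ^e}$. Treat $v$ in the same way and transpose its factorization. Each half has at most $(j+1)/2$ factors, so all sizes are at most $n$.
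\end{proof}

\subsection{Two obstructions}
Warren's theorem~\cite{Warren} states that $M$ real polynomials of degree at most $d$ in $\nu\le M$ variables attain at most $(4\mathrm e\,dM/\nu)^\nu$ sign vectors in $\{\pm1\}^M$.

\begin{lemma}[Hidden reflections and sign patterns]\label{lem:obstruct}
\emph{(a)} If $W\subset\R^N$ has dimension at most $N/2$, there is a symmetric orthogonal matrix that fixes $W$ pointwise and has a nonpositive diagonal entry.

\emph{(b)} Fix $M\ge2$ words $(a_1,\dots,a_l)$ over an alphabet of size $Z$. Assign to each word the number $\hat c^\top\Psi_{l,a_l}\cdots\Psi_{1,a_1}\hat b$. Suppose that at least half of $\{\pm1\}^M$ occurs as the vector of signs of these numbers when $\hat b,\hat c\in\R^n$ and $\Psi_{i,a}\in\R^{n\times n}$ vary. Then
\[
n^2\ge\frac{M-1}{3lZ\log_2(4\mathrm e(l+2)M)}.
\]
\end{lemma}
\begin{proof}
For~(a), the reflection $2P_W-I$ has trace $2\dim W-N\le0$. For~(b), the numbers are polynomials of degree $l+2$ in $\nu\le3lZn^2$ variables. Either $\nu>M$, or Warren's theorem gives $2^{M-1}\le(4\mathrm e(l+2)M)^\nu$.
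\end{proof}

\section{Exact exponents for time-discrete switched systems}\label{sec:discrete}

\begin{theorem}[Complexity of reducing switched contractions]\label{thm:discrete}
Let $Q\ge2$ and $0<\rho<1$. For the class $\mathcal D(Q,\rho)$, as $\eps\to0$,
\[
\ntraj(\eps)=\eps^{-\gamma+o(1)},\qquad \ncert(\eps),\ \ndet(\eps)=\eps^{-\gamma/2+o(1)},\qquad \nord(\eps)=\eps^{-\gamma_*+o(1)},
\]
where
\[
\gamma_*=\max\Big\{\frac\gamma4,\ \frac{2\gamma}{\gamma+4}\Big\}<\frac\gamma2 .
\]
For $0<\eta\le1/2$, a randomized algorithm uses at most $\eps^{-\gamma_*-o(1)}\log(1/\eta)$ full-order operations and returns a switched system whose order obeys the same bound. With probability at least $1-\eta$, its control error is at most $\eps$ for all horizons and schedules simultaneously.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Constant factors in the error do not affect the exponents. Let $d$ be the largest integer with $\rho^d\ge\eps$, so that $Q^d\le\eps^{-\gamma}$. Discarding all products of more than $d$ terms changes the state by at most $\eps\|u\|/(1-\rho)$ in $\ell^2$. The remaining products, applied to $b$, span a space of dimension at most $2Q^d$. This bounds $\ntraj$.

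The coefficient of $u_{T-j-1}$ in $y$ is $c^\top F_{q_{T-1}}\cdots F_{q_{T-j}}b$. It is $\rho^j$ times a form as in Lemma~\ref{lem:sketch}, where $\Sigma$ is the set of coordinate vectors. Computing these forms for $j\le d$ by part~(a) and applying Lemma~\ref{lem:perturb} bounds $\ndet$. The bound for $\ncert$ follows from~\eqref{eq:certdet}.

A factorization of width $n$ is realized, with order at most $(j+1)n$, by
\[
v^0_{t+1}=u_t,\qquad v^l_{t+1}=M_l(e_{q_t})v^{l-1}_t\quad(1\le l\le j).
\]
We place these systems in parallel for $j\le d$ and add their suitably scaled outputs $v_T^j$. For the $j$-th form we allow the error $\delta_j=\eps\rho^{-j}/\sqrt{d+2}<1$ and the failure probability $\eta/(d+1)$. The impulse response then has error $O(\eps)$ in $\ell^2$. The sketch size in Lemma~\ref{lem:sketch} satisfies $r_j\le\rho^{2j}\eps^{-2-o(1)}\log(1/\eta)$.

Use part~(b) if $r_j\le Q^{j/2}$ and part~(a) otherwise. Up to a factor depending on $Q$, the width and the number of operations are at most $\min\{Q^{j/2},\sqrt{r_j}\,Q^{j/4}\}$. Writing $\rho^j=\eps^z$, we obtain the exponent
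\[
\max_{0\le z\le1}\min\Big\{\frac{\gamma z}2,\ 1-z+\frac{\gamma z}4\Big\}=\gamma_*.
\]
Indeed, the maximum is attained at $z=1$ if $\gamma\ge4$ and at $z=4/(\gamma+4)$ otherwise.

\emph{Lower bounds.} Let $J\ge1$ and $N=Q^J$. The state space is the orthogonal sum of the levels
\begin{equation}\label{eq:levels}
X_i=(\R^Q)^{\otimes\min\{i,2J-i\}},\qquad i=0,\dots,2J.
\end{equation}
The standard basis vectors $e_w$ of $X_J$ are indexed by words $w$ of length $J$. Let $O$ be a contraction on $X_J$. The term $F_q$ annihilates $X_{2J}$ and maps $v\in X_{i-1}$ to the following element of $X_i$:
\[
\rho\,v\otimes e_q\quad(i\le J),\qquad\rho(I\otimes e_q^\top)Ov\quad(i=J+1),\qquad\rho(I\otimes e_q^\top)v\quad(i>J+1).
\]
Thus $\|F_q\|\le\rho$. Let $b$ and $c$ be the unit vectors of $X_0$ and $X_{2J}$, and let $T=2J+1$. Take $q_0=1$ and $(q_1,\dots,q_{2J})=(w_1,\dots,w_J,w'_J,\dots,w'_1)$. Then $y=\rho^{2J}O_{w'w}u_0$. By~\eqref{eq:control}, $u_0^*$ has the sign of $O_{w'w}$ and modulus at least $\rho^{2J}|O_{w'w}|/2$.

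A unit impulse produces the state $\rho^Je_w$. By Bessel's inequality, every space of dimension at most $N/2$ has distance at least $2^{-1/2}$ from some $e_w$. Hence $\ntraj(\rho^J/2)>N/2$.

Next, let $O=I$ and $\dim Y\le N/(2Q+2)$. Let $W\subset X_J$ be spanned by the vectors $v_J$ and $v_{J+1}\otimes e_q$ for $v\in Y$, where subscripts of $v$ denote levels. Replace $O$ by the reflection from Lemma~\ref{lem:obstruct}(a). This changes neither $F_q$ nor $F_q^\top$ on $Y$, but it makes $u_0^*$ nonpositive for some $w'=w$. Hence $\ncert(\rho^{2J}/4)>N/(2Q+2)$, and~\eqref{eq:certdet} transfers the bound to $\ndet$.

Finally, formula~\eqref{eq:control} also holds for a reduced model. Thus the sign of $\hat u_0$ is the sign of a product as in Lemma~\ref{lem:obstruct}(b), with $l=2J$ and $Z=Q$. Let $O$ run through the diagonal sign matrices and take $w'=w$. With $M=N$, the lemma gives
\[
\nord(\rho^{2J}/4)\ge N^{1/2-o(1)}.
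\]
For a second family, note that at least half of all $N\times N$ sign matrices have norm at most $8\sqrt N$. Indeed, Hoeffding's inequality on two $1/4$-nets of the sphere bounds the exceptional proportion by $81^N\mathrm e^{-8N}$. Divide these matrices by $8\sqrt N$, use them as $O$, and take all $M=N^2$ pairs $(w,w')$. This gives
\[
\nord\big(\rho^{2J}/(32\sqrt N)\big)\ge N^{1-o(1)}.
\]
Since $\rho^J=N^{-1/\gamma}$, the two families give the exponents $\gamma/4$ and $2\gamma/(\gamma+4)$. In each of the lower bounds, consecutive tolerances have a fixed ratio. Monotonicity therefore extends the bounds to all small $\eps$.
\end{proof}

\section{A randomized reduced model for parabolic systems}\label{sec:model}
We now reduce~\eqref{eq:parabolic} to products of the kind treated in Lemma~\ref{lem:sketch}. Given $0<\eps\le1/2$, let $d$ be the least positive integer with $\sum_{j>d}\mathrm e(2j+1)\rho^j\le\eps$, and put
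\[
\Xi=(2L)^{d+1}/\eps.
\]
We call a quantity \emph{moderate} if it is at most $\Xi^c$ for an absolute constant $c$. As $\eps\to0$, we have $d\sim\log(1/\eps)/\log(1/\rho)$, and hence
\begin{equation}\label{eq:exponents}
Q^d=\eps^{-\gamma+o(1)},\qquad \Xi=\eps^{-\chi+o(1)},\qquad\chi=1+\frac{\log(2L)}{\log(1/\rho)}.
\end{equation}
The exponent $\chi$ does not involve $Q$.

\subsection{Expansion into cascades of scalar filters}
Let $m=p=1$ for now, and put $S=A^{-1}E$, $K_q=A^{-1}A_q$ and $b=A^{-1}B$. The operators $S$ and $K_q$ are self-adjoint and nonnegative for $\langle\cdot,\cdot\rangle$. Moreover, $\sum_qK_q=I$ and $\|b\|\le1$. Consequently $K(s)=\sum_qs_qK_q$ is a contraction for $s\in[-1,1]^Q$. Define
\[
\alpha(\zeta)=\frac{1+\zeta^2}{1-\zeta^2},\qquad\beta(\zeta)=\frac{2\zeta}{1-\zeta^2}.
\]
Since $\alpha(\rho)\pm\beta(\rho)=\kappa^{\pm1/2}$, every schedule has the form $\theta_q(t)=\alpha(\rho)-\beta(\rho)s_q(t)$ with $s(t)\in[-1,1]^Q$.

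For $n\ge0$, let $\mu_n=\lambda2^{n\bmod L}$ and $R_n=(I+\mu_nS)^{-1}$, and set
\[
\phi_n(z)=\frac{2\mu_n}{z+\mu_n}\prod_{l<n}\frac{z-\mu_l}{z+\mu_l},\qquad Z_n=R_n\prod_{l<n}(2R_l-I).
\]
We also write $\phi_n$ for the causal convolution with this transfer function, and for its kernel. A \emph{cascade} is an expression
\begin{equation}\label{eq:cascade}
\phi_{n_i}Z_{n_i}K(s^i)\,\phi_{n_{i-1}}Z_{n_{i-1}}\cdots K(s^1)\,\phi_{n_0}Z_{n_0}\,bu,
\end{equation}
where each $s^l$ is either the function $s(t)$ or the constant $(-1,\dots,-1)$. We use the norm $\|x\|_*=\max\{\|x\|_{L^2(0,T)},|x(T)|_E\}$.

\begin{lemma}[Cascade expansion of the state]\label{lem:cascade}
The solution of~\eqref{eq:parabolic} is within $2\eps\|u\|$, in the norm $\|\cdot\|_*$, of a linear combination of cascades with $i\le d$. Their indices and coefficients do not depend on $\theta$, $u$ or $T$. The number of cascades and the coefficients are moderate, and so are $\sum_l(n_l+1)$ and $\prod_l4(n_l+1)$ for each cascade.
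\end{lemma}
\begin{proof}
\emph{Expansion in the coefficients.} For complex $|\zeta|<1$, let $x(\zeta)$ solve
\[
S\dot x+\big(\alpha(\zeta)I-\beta(\zeta)K(s(t))\big)x=bu
\]
with zero initial value. It is holomorphic in $\zeta$, and $x(\rho)$ solves~\eqref{eq:parabolic}. Each coefficient $\alpha(\zeta)-\beta(\zeta)s_q(t)$ is a convex combination of $(1+\zeta)/(1-\zeta)$ and its reciprocal. Its real part is therefore at least $\nu=(1-|\zeta|)/(1+|\zeta|)$. Testing with $x$ gives
\[
\tfrac12|x(T)|_E^2+\nu\|x\|_{L^2}^2\le\|u\|\,\|x\|_{L^2},
\]
and thus
\begin{equation}\label{eq:energy}
\|x(\zeta)\|_*\le\frac{1+|\zeta|}{1-|\zeta|}\,\|u\|.
\end{equation}
For $j\ge1$, Cauchy's estimate on $|\zeta|=j/(j+1)$ bounds the $j$-th Taylor coefficient $x_j$ by $\mathrm e(2j+1)\|u\|$. Truncating the series for $x(\rho)$ after degree $d$ therefore costs at most $\eps\|u\|$.

Let $\cR=(I+S\partial_t)^{-1}$, with zero initial value. Then
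\[
x(\zeta)=\cR bu+2\cR\sum_{k\ge1}\zeta^kH_k\,x(\zeta),
\]
where $H_k=K(s(t))$ for odd $k$ and $H_k=-I=K(-1,\dots,-1)$ for even $k$. Comparing coefficients gives
\[
x_j=\sum_{\substack{k_1+\dots+k_i=j\\ k_l\ge1}}2^i\,\cR H_{k_i}\cR\cdots H_{k_1}\cR\,bu.
\]
The truncated series thus consists of $2^d$ products, each with $i\le d$ and a coefficient at most $2^d$.

\emph{Expansion of the resolvent.} On an eigenvector of $S^{-1}$ with eigenvalue $a\in[\lambda,\Lambda\lambda]$, the transfer function of $\cR$ is $a/(z+a)$. We iterate the identity
\[
\frac1{z+a}=\frac{2\mu}{(z+\mu)(a+\mu)}+\frac{z-\mu}{z+\mu}\,\frac{a-\mu}{a+\mu}\,\frac1{z+a}
\]
with $\mu=\mu_0,\mu_1,\dots$. Each cycle of $L$ shifts contains one with $\mu\le a<2\mu$, for which $|a-\mu|/(a+\mu)\le1/3$. Hence
\[
\cR=\sum_{n\ge0}\phi_nZ_n,\qquad\|Z_n\|\le3^{-\lfloor n/L\rfloor}.
\]
We have $|\phi_n|\le2$ on the imaginary axis, the kernel has norm $\|\phi_n\|_{L^2}=\sqrt{2\mu_n}$, and $\sqrt{2\mu_na}\le a+\mu_n$. Plancherel's theorem and the Cauchy--Schwarz inequality give
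\[
\|\phi_nZ_nf\|_*\le2\cdot3^{-\lfloor n/L\rfloor}\|f\|_{L^2}.
\]
Expand every factor $\cR$, and keep the cascades with $\sigma:=\sum_l\lfloor n_l/L\rfloor\le M$. For $\sigma>M$ we have $3^{-\sigma}\le2^{-M}(2/3)^\sigma$. The discarded part therefore has norm at most $4^d(6L)^{d+1}2^{-M}\|u\|$.

Choose the least $M$ with $(24L)^{d+1}2^{-M}\le\eps$. Then $2^M$ is moderate, and at most $2^d(2L)^{d+1}2^M$ cascades remain. Each satisfies $\sum_l(n_l+1)\le L(M+d+1)$ and $\prod_l4(n_l+1)\le(4L)^{d+1}2^M$.
\end{proof}

\subsection{Construction and accuracy of the reduced model}

\begin{theorem}[Randomized parameter-separable reduced model]\label{thm:random}
There is an absolute constant $c_0$ with the following property. Let~\eqref{eq:parabolic} satisfy~\eqref{eq:normal}, let $0<\eps,\eta\le1/2$, and put
\[
n=mp\;\Xi^{c_0}\,Q^{d/4+3}\log(mp/\eta).
\]
A randomized algorithm uses at most $n$ full-order operations and returns a uniformly exponentially stable system
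\begin{equation}\label{eq:rom}
\dot{\hat x}+\Big(\hat A_0+\sum_{q=1}^Q\theta_q(t)\hat A_q\Big)\hat x=\hat Bu,\qquad\hat x(0)=0,\qquad\hat y=\hat C\hat x(T)
\end{equation}
of order at most $n$. With probability at least $1-\eta$,
\[
\|u_\theta^*-\hat u_\theta\|+|\varphi^*_\theta(T)-\hat\varphi_\theta|_E\le c(\kappa,m,p)\,\eps\,|y^T|
\]
holds simultaneously for all horizons, schedules, targets and sets $U_{\mathrm{ad}}$.
\end{theorem}
\begin{proof}
First let $m=p=1$. Put
\[
\psi_n=\phi_n/\sqrt{2\mu_n},\qquad c_n=\sqrt{2\mu_n}\,SZ_nE^{-1}C^\top.
\]
Then $\|\psi_n\|_{L^2}=1$, and $\|c_n\|\le1$ by~\eqref{eq:normal} and $\sqrt{2\mu_na}\le a+\mu_n$. The output of the cascade~\eqref{eq:cascade} is the value at time $T$ of
\begin{equation}\label{eq:output}
\sum_{q_1,\dots,q_i}\cT_{q_1\dots q_i}\;\psi_{n_i}\,s^i_{q_i}\,\phi_{n_{i-1}}\cdots s^1_{q_1}\,\phi_{n_0}u,
\qquad
\cT_{q_1\dots q_i}=\langle c_{n_i},K_{q_i}Z_{n_{i-1}}\cdots K_{q_1}Z_{n_0}b\rangle.
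\end{equation}
For $i=0$ this means $\langle c_{n_0},b\rangle\psi_{n_0}u$. The form $\cT$ satisfies the assumptions of Lemma~\ref{lem:sketch} with $\Sigma=\{\pm1\}^Q$. Standard Gaussian vectors for $\langle\cdot,\cdot\rangle$ have covariance $A^{-1}$.

Suppose that $\cT$ is replaced by a form $\tilde\cT$ with $|\cT-\tilde\cT|\le\delta$ on $([-1,1]^Q)^i$. If the convolutions in~\eqref{eq:output} are written as one multiple integral, the form is evaluated only at points $(s^1(t_1),\dots,s^i(t_i))$ of this set. Hence the input of the last filter changes pointwise by at most
\[
\delta\,|\phi_{n_{i-1}}|*\dots*|\phi_{n_0}|*|u|.
\]
A stable, strictly proper rational function of degree $k$ has a kernel whose $L^1$ norm is at most twice the sum of its Hankel singular values~\cite{GCP}. This is at most $2k$ times its supremum on the imaginary axis, so $\|\phi_n\|_{L^1}\le4(n+1)$. By Young's inequality, the output changes by at most $\delta\prod_l4(n_l+1)\,\|u\|$, for every schedule and horizon.

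By Lemma~\ref{lem:cascade}, we can choose $\delta$ with $1/\delta$ moderate so that these changes, weighted by the coefficients, add up to at most $\eps\|u\|$. Apply Lemma~\ref{lem:sketch}(b) to each cascade, with $\eta$ divided by the number of cascades. The sketch size is at most a moderate multiple of $Q\log(1/\eta)$. The widths and the number of applications are therefore at most moderate multiples of $Q^{d/4+3}\log(1/\eta)$. Since $R_n=(A+\mu_nE)^{-1}A$, each application takes a moderate number of full-order operations. With probability at least $1-\eta$, we obtain $\|G_\theta-\hat G_\theta\|\le3\eps$ for all $\theta$ and $T$.

For $i\ge1$, a factorization of $\tilde\cT$ turns~\eqref{eq:output} into
\[
v_0=\phi_{n_0}u,\qquad v_l=\phi_{n_l}\big(M_l(s^l)v_{l-1}\big)\quad(0<l<i),\qquad v_i=\psi_{n_i}\big(M_i(s^i)v_{i-1}\big).
\]
The case $i=0$ is a single filter. Each filter is strictly proper with negative poles and needs $n_l+1$ states per component. The resulting system is block triangular with constant, exponentially stable diagonal blocks. Its couplings are bounded and affine in $s$, hence affine in $\theta$. Placing the cascades in parallel gives a uniformly exponentially stable system~\eqref{eq:rom} of the stated order.

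For general $m$ and $p$, treat each input-output pair with failure probability $\eta/(mp)$. Then $\|G_\theta-\hat G_\theta\|\le3\sqrt{mp}\,\eps$, while $\|G_\theta\|\le\sqrt{mp\kappa}$ by~\eqref{eq:energy}. Lemma~\ref{lem:perturb} and~\eqref{eq:normal} complete the proof.
\end{proof}

\section{Optimality for parabolic systems}\label{sec:lower}
The example in Section~\ref{sec:discrete} moves the state in one direction and at a prescribed speed. A symmetric diffusion does neither. We restore both properties by activating blocks of $k$ levels in alternation. The loss per block will be $\rho^k$, up to a factor of order $k$.

\subsection{A family of diffusions on a double tree}
Fix $k\ge1$ and a power of two $D\ge2$ with $4kD+1\le Q$. For large $\ell$, put $J=k\ell$, $N=D^J$ and $\tau=1/(2\ell+1)$. We use the levels~\eqref{eq:levels} with $D$ in place of $Q$. Let $E=I$, and let $B$ and $C^\top$ be the unit vectors of $X_0$ and $X_{2J}$. We abbreviate $\alpha=\alpha(\rho)$, $\beta=\beta(\rho)$ and $\rho_0=\beta/\alpha=2\rho/(1+\rho^2)$.

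Let $O$ be an orthogonal matrix on $X_J$. Edge $i$ joins the levels $i-1$ and $i$. For a state $v$, its parent and child components on this edge are
\[
(\pi_i,z_i)=\begin{cases}(v_{i-1},v_i),&i\le J,\\ (v_{J+1},Ov_J),&i=J+1,\\ (v_i,v_{i-1}),&i>J+1.\end{cases}
\]
Choose an orthonormal basis $f_1,\dots,f_D$ of $\R^D$ with entries $(f_\nu)_a=\sigma_\nu(a)/\sqrt D$, where $\sigma_\nu(a)=\pm1$. The nonnegative quadratic forms
\[
\mathfrak q^\pm_{i,\nu}(v)=\tfrac12\big|D^{-1/2}\pi_i\mp(I\otimes f_\nu^\top)z_i\big|^2
\]
satisfy
\[
\sum_{\nu}(\mathfrak q^+_{i,\nu}+\mathfrak q^-_{i,\nu})=|\pi_i|^2+|z_i|^2,\qquad
\sum_\nu\sigma_\nu(a)(\mathfrak q^+_{i,\nu}-\mathfrak q^-_{i,\nu})=-2(\pi_i\otimes e_a)^\top z_i .
\]
For each $\nu$, each sign and each residue class modulo $2k$, define a term $A_q$ by the form $\frac\lambda2\sum_i\mathfrak q^\pm_{i,\nu}$, summed over the edges in that class. One more term has the form $\frac\lambda2(|v_0|^2+|v_{2J}|^2)$ and always receives the coefficient $\alpha$. Any remaining terms are zero. Then $A=\lambda I$. If $\lambda\ge1$, the problem belongs to $\mathcal P(Q,\kappa,\Lambda)$ for every $\Lambda\ge1$.

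A residue class is \emph{inactive} if its terms have the coefficient $\alpha$. It is \emph{active with letter $a$} if they have the coefficients $\alpha\pm\beta\sigma_\nu(a)$. These values are admissible, and
\begin{equation}\label{eq:active}
v^\top\sum_q\theta_qA_qv=\frac{\lambda\alpha}2\Big(2|v|^2-2\rho_0\sum_{i\text{ active}}(\pi_i\otimes e_{a_i})^\top z_i\Big).
\end{equation}

Given a word $w\in\{1,\dots,D\}^J$, label the edges $i$ and $2J+1-i$ by $w_i$. The schedule $\theta_w$ is constant on each window $[j\tau,(j+1)\tau)$, $j=0,\dots,2\ell$. In window $0$ all classes are inactive. In window $j\ge1$, the classes of the edges $(j-1)k+1,\dots,jk$ are active, with the labels of these edges as letters. The other $k$ classes are inactive.

\begin{lemma}[Transmission through the tree]\label{lem:tree}
There are $t_k>0$ and $g$ with $c_\kappa\rho^k/k\le g<1$, depending only on $k$ and $\kappa$, for which the following holds. Here $c_\kappa>0$ depends only on $\kappa$. Let $\lambda=2t_k/(\alpha\tau)$ and use the schedule $\theta_w$. The uncontrolled solution with $x(\tau)=B$ has level-$J$ component $g^\ell e_w$ at the end of window $\ell$, and its terminal output is $g^{2\ell}O_{ww}$.
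\end{lemma}
\begin{proof}
Let $T_k$ be the tridiagonal matrix indexed by $0,\dots,k$, with diagonal entries $2$ and off-diagonal entries $-\rho_0$. Since $2/\rho_0=\rho+\rho^{-1}$, the recurrence for its determinant gives
\[
\int_0^\infty(\mathrm e^{-tT_k})_{k0}\,dt=\frac{\rho_0^k}{\det T_k}=\frac{\rho^{-1}-\rho}{\rho_0(\rho^{-k-2}-\rho^{k+2})}\ge\frac{1-\rho^2}2\,\rho^k.
\]
We have $T_k\succeq2(1-\rho_0)I$. For a suitable $C_\kappa$, the range $t>C_\kappa k$ therefore contributes at most half of the last bound. Hence there is $t_k>0$ with $g:=(\mathrm e^{-t_kT_k})_{k0}\ge c_\kappa\rho^k/k$. Clearly $g<1$.

In window $j$, the operator~\eqref{eq:active} is block diagonal, and the levels $(j-1)k,\dots,jk$ form one block. By induction, the state at the end of this window is supported on the levels up to $jk$. Its component on level $jk$ comes only from the component on level $(j-1)k$ at the start of the window.

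Let $j\le\ell$ and let $a_1,\dots,a_k$ be the letters of the block. For $v\ne0$ on its first level, the vectors
\[
v,\quad v\otimes e_{a_1},\quad\dots,\quad v\otimes e_{a_1}\otimes\dots\otimes e_{a_k}
\]
span an invariant subspace, on which the operator is $\frac{\lambda\alpha}2T_k$. The transfer from the first to the last level is thus $v\mapsto g\,v\otimes e_{a_1}\otimes\dots\otimes e_{a_k}$. For $j>\ell$, symmetry shows that the transfer is the transpose of the corresponding map, preceded by $O$ when $j=\ell+1$. Composing the transfers proves both claims.
\end{proof}

\subsection{Matching upper and lower bounds}

\begin{theorem}[Complexity of reducing parabolic systems with many terms]\label{thm:parabolic}
Fix $\kappa>1$. Let $\Lambda\ge1$ be fixed, or depend on $Q$ with $\log\log(4\Lambda)=o(\log Q)$. For the class $\mathcal P(Q,\kappa,\Lambda)$, consider the lower and the upper limit of $\log n(\eps)/\log(1/\eps)$ as $\eps\to0$. As $Q\to\infty$, both limits are asymptotic to
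\[
\gamma\ \text{ for }\ntraj,\qquad\frac\gamma2\ \text{ for }\ncert\text{ and }\ndet,\qquad\frac\gamma4\ \text{ for }\nord .
\]
The randomized algorithm of Theorem~\ref{thm:random} has exponent at most $(1+o(1))\gamma/4$, both for its order and for its number of full-order operations.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} The cascades of Lemma~\ref{lem:cascade} take values in the span of the vectors $Z_{n_i}K_{q_i}\cdots K_{q_1}Z_{n_0}b$. Their number is at most a moderate multiple of $Q^d$. By Lemma~\ref{lem:sketch}(a), all forms in~\eqref{eq:output} can be computed exactly with a moderate multiple of $Q^{(d+1)/2}$ operations. Together with Lemma~\ref{lem:perturb}, inequality~\eqref{eq:certdet}, Theorem~\ref{thm:random} and~\eqref{eq:exponents}, this bounds the exponents by
\[
\gamma+O(\chi),\qquad\gamma/2+O(\chi),\qquad\gamma/4+O(\chi).
\]
Our assumption on $\Lambda$ gives $\chi=o(\gamma)$.

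\emph{Lower bounds.} We use Lemma~\ref{lem:tree}, where $\lambda\ge1$ for large $\ell$. Constants $c>0$ may depend on $k$, $D$ and $\kappa$, but not on $\ell$. In window $0$, the impulse response is
\[
h_{\theta_w}(t)=\mathrm e^{-\lambda\alpha(\tau-t)}g^{2\ell}O_{ww}.
\]
Here $\lambda\alpha\tau=2t_k$, and $\|h_{\theta_w}\|^2\le\kappa$ by~\eqref{eq:energy}. Thus~\eqref{eq:control} gives
\begin{equation}\label{eq:signal}
\int_0^\tau u^*_{\theta_w}\,dt=\omega\,O_{ww},\qquad\omega=\omega(O,w)\ge\eps_\ell:=c\,g^{2\ell}/\ell.
\end{equation}

For the trajectories, let $u$ be the indicator function of window $0$. Follow $\theta_w$ through window $\ell$, and make all classes inactive afterwards. Throughout the next window, the level-$J$ component is a multiple of $e_w$ of size at least $cg^\ell/\ell$. Bessel's inequality, as before, gives
\[
\ntraj(c\,\ell^{-3/2}g^\ell)>N/2.
\]

For certification, take $O=I$ and $\dim Y\le N/(4D)$. Let $W\subset X_J$ be spanned by
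\[
(I\otimes f_\nu f_\nu^\top)v_J\quad\text{and}\quad v_{J+1}\otimes f_\nu,\qquad v\in Y,\quad1\le\nu\le D.
\]
Then $\dim W\le N/2$, and $W$ contains $v_J$ for every $v\in Y$. Let $O'$ be the reflection from Lemma~\ref{lem:obstruct}(a). It fixes both $v_J$ and
\[
(I\otimes f_\nu)\big(D^{-1/2}v_{J+1}\mp(I\otimes f_\nu^\top)v_J\big).
\]
The gradient of $\mathfrak q^\pm_{J+1,\nu}$ at $v\in Y$ is therefore the same for $O'$ as for $I$. No other form involves $O$. So the two problems have the same fixed data and their terms agree on $Y$. For a word with $O'_{ww}\le0$, their optimal controls differ by at least $\eps_\ell$, by~\eqref{eq:signal}. Hence
\[
\ndet(\eps_\ell/4)\ge\ncert(\eps_\ell/2)>N/(4D).
\]

For the order, let $O$ run through the diagonal sign matrices. By~\eqref{eq:control} and~\eqref{eq:signal}, a reduced model with error at most $\eps_\ell/2$ must give $\int_0^\tau\hat h_{\theta_w}\,dt$ the sign $O_{ww}$ for every $w$. This integral is a product of the output vector, the transition matrices of the windows $1,\dots,2\ell$, and a vector from window $0$ that does not depend on $w$. Each transition matrix depends only on the index of its window and on $k$ letters. Lemma~\ref{lem:obstruct}(b), with $M=N$, $l=2\ell$ and $Z=D^k$, yields
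\[
\nord(\eps_\ell/2)\ge c\sqrt N/\ell.
\]

Let $\ell\to\infty$ and use monotonicity in $\eps$. The lower limits are at least $1$, $1/2$ and $1/4$ times
\[
\frac{k\log D}{\log(1/g)}\ \ge\ \frac{\log D}{\log(1/\rho)+k^{-1}\log(k/c_\kappa)}.
\]
For fixed $k$, the largest admissible $D$ satisfies $\log D\sim\log Q$. Letting first $Q\to\infty$ and then $k\to\infty$ completes the proof.
\end{proof}

\begin{remark}[Certification of the final time adjoint]
The estimator in~\cite{KR} bounds the error of the final time adjoint rather than that of the control. If $\Lambda\to\infty$ with $Q$, the lower bound $(1-o(1))\gamma/2$ holds for this quantity as well. To see this, add to the last term a decoupled coordinate $e_*$ with eigenvalue $\lambda/\Lambda$. Replace $B$ and $C^\top$ by $(B+e_*)/\sqrt2$ and $(C^\top+e_*)/\sqrt2$.

The impulse response becomes $h=(h_0+O_{ww}h_+)/2$, with $h_0\ge\exp(-2t_k(2\ell+1)/\Lambda)$. By the proof of Lemma~\ref{lem:tree}, the function $h_+$ is independent of $O$ and vanishes after window $1$. It is nonnegative because $\mathrm e^{-tT_k}$ has nonnegative entries. Passing from $O_{ww}=1$ to $O'_{ww}\in[-1,0]$ lowers $\|h\|^2$ by at least $\frac12\int h_0h_+\,dt$. Since $\varphi^*(T)=-C^\top/(1+\|h\|^2)$, the exponent is at least
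\[
\frac{k\log D}{2\log(1/g)+4t_k/\Lambda}.
\]
\end{remark}

\begin{remark}[What certainty costs]
A small model can also be guaranteed with certainty. Once the exact forms have been computed by Lemma~\ref{lem:sketch}(a), a sketch can be checked on the finite set $\Sigma^j$ without further full-order operations. The lower bounds say that, in the worst case, this larger offline effort cannot be avoided. They also say that residuals on a space of the size of the small model cannot replace it.
\end{remark}

\section{Conclusion and outlook}\label{sec:conclusion}
For the two classes studied here, a low-dimensional terminal output permits two successive gains over the compression of trajectories. Primal and adjoint spaces halve the worst-case exponent, and neither residual-based certification nor deterministic offline computation can go further. Random intermediate outputs lower it again, to the smallest value that any linear reduced model can reach. The second gain is another factor of two for switched contractions with $\gamma\ge4$, and asymptotically for parabolic systems with many terms.

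We have not optimized the constant $c_0$, and we claim no practical speedup for a parabolic example with few terms, such as the cookie baking problem. The exact parabolic exponents for fixed $Q$ remain open. So does the question whether the gain persists for unbounded operators, where $\Lambda=\infty$. Finally, we have proved that the order of the randomized model has the optimal exponent, but not that the same is true of its number of full-order operations among randomized algorithms.

\end{document}
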